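# Randomized Least Squares Value Iteration Leaks as Much through Its Actions as through Its Q-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized exploration injects noise into reinforcement learning (RL), and one may hope that this noise also protects the users. Lu, Gajane, Bai and Talebi recently proved that tabular Randomized Least Squares Value Iteration (RLSVI) is $(\varepsilon,\delta)$-joint differentially private with respect to rewards. Their $\varepsilon$ has order $AK/(H^2\log(2HSA))$ for $S$ states, $A$ actions, horizon $H$ and $K$ episodes. We determine how far this can be improved. Let $L=\log(2HSAK)$, fix $\delta\le1/4$, and let $K$ exceed a fixed polynomial in $S,A,H,L$. The optimal parameter is $\Theta(K/(SH^2L))$ when $S,H\gtrsim L$, and it is within a factor $O(L^3)$ of this for all $S\ge4$, $A\ge2$, $H\ge12$. The lower bound uses a fixed sequence of users and observes only their actions. It extends to other noise levels $\beta$: when $S,H\gtrsim L$, the privacy loss is $\Theta(HK/\beta)$ for rewards and $\Omega(K)$ for states. Constant reward privacy then forces nearly linear regret.

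## 1 Introduction

In applications such as medical treatment, each episode of RL is an interaction with one person. What the agent learns from that person shapes its advice to everyone else. Joint differential privacy (JDP) [5, 13] limits this flow of information: the actions given to all other users should reveal little about any one user, even if the others collude.

Private RL algorithms usually add noise for this purpose, but RLSVI [8, 11] already perturbs its value estimates in order to explore. Lu et al. [6] treat each perturbed Q-value as a Gaussian mechanism. By composition, they show that the unmodified algorithm protects rewards with

$$\varepsilon=\frac{2AK}{H^2\log(2HSA)}+2\sqrt{\frac{2AK\log(1/\delta)}{H^2\log(2HSA)}}.$$

They leave the protection of states open.

There are reasons to expect a much better bound. Composition pays for publishing every Q-value, although users see only actions. It also charges every episode as if the protected data lay at state-action pairs visited only once. But a pair influences an action only if the empirical model makes it reachable, and RLSVI is designed to revisit reachable pairs with small counts. Exploration should therefore dilute exactly the data that it exposes.

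In this work, we show that colluding users can prevent this dilution. For $K$ above a polynomial threshold, our results are as follows.

- **Rewards.** The bound of [6] can be improved to $O(K/(SH^2L))$. This is optimal up to a constant when $S,H\gtrsim L$, and up to $O(L^3)$ for all $S\ge4$, $H\ge12$ (Corollary 11).
- **Other noise levels.** When $S,H\gtrsim L$, noise variance $\beta/(N+1)$ gives reward privacy loss $\Theta(HK/\beta)$. This is the order obtained by publishing all Q-values. Worst-case regret $\mathcal R$ forces $\varepsilon\gtrsim HK^2/\mathcal R^2$ (Theorem 10 and Corollary 12).
- **States.** In the same regime the privacy loss for states is $\Omega(K)$, with a constant that does not depend on the noise level (Theorem 10).

### 1.1 Related work

RLSVI was developed in [8], and the tuning studied here comes from [11]. To our knowledge, [6] gives the best existing privacy guarantee for it, and no lower bound on its privacy loss has been published. JDP was brought to episodic RL in [13], whose model of users we adopt. Optimistic algorithms with private counters protect both states and rewards with regret $\tilde O(\sqrt K)$ [10, 13].

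For bandits, [9] proved that Gaussian Thompson sampling is private without modification, and [3] improved the trade-off with regret by changing the sampler. Our upper bound for rewards is the argument of [6], combined with the observation in [9] that only the coordinates touched by the user need to be charged. For Gaussian process posterior samples, [7] showed that a data-dependent covariance leaks information at every noise scale. Our result on states has a similar message, for actions alone.

For noisy gradient descent, [1, 12] construct objectives on which hiding the intermediate iterates does not improve on composition. We ask the same question for hidden Q-values, where the adversary controls only the other users' data. Steering a learner by crafted feedback is familiar from poisoning attacks [4, 14].

## 2 Models and preliminaries

We write $[n]=\{1,\dots,n\}$, $L=\log(2HSAK)$ and $\lambda=4\sqrt L$. The standard Gaussian distribution function is $\Phi$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

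### 2.1 Interaction protocol

The states are $0,\dots,S-1$, the actions are $[A]$, and every episode starts in state $0$. A *node* is a pair $x=(h,s)$, and $h$ is its *layer*. A *user* specifies a reward in $[0,1]$ and a next state for every node and action. Episode $k$ is played with user $k$.

Let $N(x,a)$ be the number of earlier plays of $a$ at $x$. Let $\hat R$ and $\hat P$ be the empirical reward and transition law, both zero if $N(x,a)=0$. In episode $k$, RLSVI computes

$$\tilde Q(x,a)=\hat R(x,a)+\sum_{x'}\hat P(x'|x,a)\tilde V(x')+w(x,a),\qquad \tilde V(x)=\max_a\tilde Q(x,a),$$

with $\tilde V=0$ in layer $H+1$, and acts greedily. The noises $w(x,a)\sim\mathcal N\big(0,\beta_k/(N(x,a)+1)\big)$ are fresh and independent. The *standard tuning* is $\beta_k=\frac12SH^3\log(2HSAk)$.

We call $\tilde Q(x,a)-w(x,a)$ the *offset* of $a$. It depends only on the history and on the noise in later layers. The noise of an episode is *bounded* if every $w(x,a)$ is within $\lambda$ standard deviations of zero.

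"With high probability" (w.h.p.) means with conditional probability at least $1-K^{-3}$. The noise of each episode is bounded w.h.p.

All lower bounds assume the following, for a sufficiently large absolute constant $C_0$:

$$S\ge4,\quad A\ge2,\quad H\ge12,\quad \frac\beta2\le\beta_k\le\beta\ \text{ for }k>\frac K2,\quad H^2L\le\beta\le\frac K{(SAHL)^{C_0}}.\tag{1}$$

### 2.2 Differential privacy under episodic RL

For a user sequence $U$, let $\mathcal M_{-k}(U)$ be the list of actions given to all users except user $k$.

**Definition 1 (JDP parameters).** Let $\varepsilon_{\rm traj}(\delta)$ be the least $\varepsilon\ge0$ such that

$$\mathbb P(\mathcal M_{-k}(U)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M_{-k}(U')\in E)+\delta$$

for all $k$, all events $E$, and all $U,U'$ that differ only in user $k$. Define $\varepsilon_{\rm rew}(\delta)$ in the same way, but require the two versions of user $k$ to have the same transitions.

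**Remark 2.** The guarantee of [6] concerns $\varepsilon_{\rm rew}$. Our users are special cases of the response trees of [13]. They are fixed in advance and do not adapt to earlier episodes.

The next lemma gives the upper bounds that we will match. The lemmas of this section are proved in Appendix A.

**Lemma 3 (Composition bounds).** The following hold even if all tables $\tilde Q$ are published.

1. With $\rho=H\sum_k\beta_k^{-1}$, we have $\varepsilon_{\rm rew}(\delta)\le\rho+2\sqrt{\rho\log(1/\delta)}$. For the standard tuning, $\rho\le4K/(SH^2L)$.
2. If all $\beta_k\ge1$, then $\varepsilon_{\rm traj}(\delta)\le CH^3K\log(2HSAK/\delta)$.

### 2.3 Gaussian maxima and visit counts

**Lemma 4.** Let $w_a\sim\mathcal N(0,\tau_a^2)$, $a\in[A]$, be independent.

1. If $\tau_a\le\tau_b$, then $\mathbb P(w_a>\max\{w_b,y\})\le\mathbb P(w_b>\max\{w_a,y\})$ for every $y\in[-\infty,\infty)$.
2. If $\tau_b\le(1+1/L)\tau_a$ for all $b$, then $\mathbb P\big(w_a>\max_{b\ne a}w_b+3\tau_a/\sqrt L\big)\ge c/A$.

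Two actions at a node are *twins* if every play of either one gives the same fixed reward and next node.

**Lemma 5 (Balance).** Assume (1), and put $t_0=\lceil CAL\rceil$. Suppose the first $t^*$ visits to $x$ occur in fixed episodes after $K/2$. Suppose also that, at each of the first $t_0$ of these visits, all offsets at $x$ have absolute value at most $2H$ whenever the noise in later layers is bounded. Then w.h.p. the following hold after $t$ visits, for all $t\le t^*$.

1. If $t\ge t_0$, every action has been played.
2. The counts of any two twins differ by at most $t_0+C\sqrt{tL}$.

In particular, if all actions are twins, then $N(x,a)+1\ge t/(CA^2L)$, and $N(x,a)\ge t/(2A)$ once $t\ge CA^2L$.

## 3 The actions of RLSVI attain the composition bound

In this section we construct the users. The goal is a node, called a gate, that has been reached many times although its action 1 has rarely been played. The protected user then plays that action and walks along a path that nobody else visits. Later users stop at a node just before the gate. Their actions depend on the protected data, but they do not dilute it.

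The difficulty is to keep RLSVI from playing action 1 while many users pass through the gate. We do this by making the other actions look better. Rewards alone give an advantage of order $H$, which holds the count of action 1 at about $\beta L/H^2$. To get further, we exploit the upward bias of maxima of noisy estimates. An action played $\mu$ times, whose successors are spread over $W$ fresh nodes, has bias at least of order $\sqrt{\beta W/\mu}$ and much smaller fluctuations. It can therefore hold a second gate at a smaller count. Iterating brings the count down to $O(L)$.

We first analyze the preparation (Lemma 6) and the iteration (Lemma 7). We then bound the leakage of one episode from below (Lemma 8), accumulate it (Lemma 9), and conclude (Theorem 10).

**Notation for the construction.** Large integer constants $C_1,\dots,C_5$ are chosen in this order, and $C_0$ is chosen last. Unnumbered constants never depend on $C_5$ or $C_0$.

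Put $W=S-4$. An integer $J\ge1$ is *admissible* if $4J+4\le H$ and either $J=1$ or $W\ge C_3L$. For an admissible $J$, define

$$\mu_1=\Big\lceil\frac{(60\lambda)^2\beta}{H^2}\Big\rceil,\qquad d_j=\Big\lceil\frac{\mu_j}W\Big\rceil,\quad \mu_{j+1}=\lceil C_2L\rceil d_j\quad(j<J),$$

and put $\sigma_j=\sqrt{\beta/\mu_j}$ and $m=\mu_J+H$. Since $W\ge2\lceil C_2L\rceil$ when $J>1$,

$$L\le\mu_j\le2^{1-j}\mu_1+2\lceil C_2L\rceil\le C\beta L/H^2.\tag{2}$$

The quantity $\Gamma=C_5(SAHL)^3$ absorbs factors that affect only the length of the preparation. By (1), $K\ge\beta\Gamma^{23}$. Set

$$M=\lfloor K\Gamma^{-7}\rfloor,\quad n^*=\lceil\Gamma^2\sqrt{Km}\rceil,\quad\zeta=\Gamma^{-5},\quad\theta=\frac{\zeta}{4\Gamma},\quad\eta=H\lambda\sqrt{\frac{2A\beta}M}.$$

By (2), $m\le\Gamma\beta$ and $\eta/\sigma_j\le\Gamma\sqrt{\beta/M}$. Hence

$$M\ge\beta\Gamma^{15}\ge m\Gamma^{14},\qquad n^*\le M,\qquad\eta\le\theta\sigma_j.\tag{3}$$

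**Construction details.** Let $h_j=2+2(J-j)$. The table lists the nodes and the users' default responses. Rewards are zero unless stated.

| Name | Nodes | Default response |
|---|---|---|
| access path | $(h,0)$ | stay on the path |
| sink | $(h,1)$, $h\ge2$ | stay in the sink |
| hub $e_j$, $0\le j\le J$ | $(h_j,2)$ | go to the sink |
| gate $g_j$, $1\le j\le J$ | $(h_j+1,2)$ | action 1: sink; other actions: $e_{j-1}$ |
| reward path, with first node $g_0$ | $(h,2)$, $h>h_0$ | reward 1, stay on the path |
| fan $f_{j,i}$, $1\le j<J$, $i\in[W]$ | $(h_j+2,3+i)$ | go to the sink |
| probe $o$ | $(2,3)$ | go to the sink |
| private path | $(h,3)$, $h\ge4$ | stay on the path |

A user who *enters at* $x$ follows the access path and steps from it to $x$, whatever the actions. Afterwards the user gives the default responses unless we say otherwise. No user returns to the access path, so its estimates affect no other node.

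The first $\lfloor K/2\rfloor$ users stay on the access path. The others arrive in the following order.

1. **Warming.** $M$ users enter at each sink node, from the last layer to the first. The same is done for the reward path. Then $M$ users enter at each hub, and $\lfloor K/8\rfloor$ users enter at $o$.
2. **Priming.** For each $j\in[J]$, $t_j=C_1A\mu_j$ users enter at $g_j$. Then $M$ users enter at $e_0$ and move to $g_0$.
3. **Stages $j=1,\dots,J$.**
   - *Loading.* $M$ users enter at $e_j$ and move to $g_j$. If $j=J$, another $n^*$ users enter at $o$ and move to $g_J$ if given action 1.
   - *Draining.* $\lceil M/\theta\rceil+1$ users enter at $e_{j-1}$.
   - *Opening, if $j<J$.* First, $d_j$ users enter at each $f_{j,i}$. Then, for each $i$, $d_j$ users enter at $g_j$ and move to $f_{j,i}$ if given action 1.
   - *Opening, if $j=J$.* $\lceil4C_4(H+L)\rceil$ users enter at $g_J$.
4. **The protected user.** There are three versions. For $r\in\{0,1\}$, user $u^r$ enters at $g_J$, moves to the private path whatever the action, and reports reward $r$ at each node of that path. User $u^\varnothing$ stays on the access path.
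5. **Observers.** All remaining users enter at $o$.

Steps 1–3 take at most $K/8+CHM/\theta\le K/4$ episodes, so there are at least $K/5$ observers.

Below we make $O(K)$ claims that hold w.h.p., each given a past in which the earlier claims hold. A union bound over the first failure shows that all of them hold with probability at least $0.9$.

Call a pair $(x,a)$ *warm* if $N(x,a)\ge M/(2A)$. Under bounded noise, a warm pair has $|w(x,a)|\le\eta/H$. Let $D_j$ be $\tilde V(g_j)$ minus the value of the sink node in the same layer.

**Lemma 6 (Preparation).** After steps 1 and 2, the following hold.

1. All pairs in the sink, the reward path and the hubs are warm. From then on, bounded noise implies that all sink values lie in $[-\eta,\eta]$ and that $20\lambda\sigma_1\le D_0\le\Gamma\sigma_1$.
2. Every count at $o$ is $K/(8A)\pm C\sqrt{KL}$.
3. At $g_j$, every action has been played, $N(g_j,1)\le\min\{3t_j/4,\,5C_1\mu_j\}$, and some action $b\ge2$ has count at least $\mu_j$.

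*Proof.* Apply Lemma 5 to the nodes in the order in which they are warmed. The successors of the current node are already warm, so bounded noise gives offsets of absolute value at most $H+\eta\le2H$. This proves the claims on counts in parts 1 and 2.

Summing the noise along a warm path gives an error of at most $\eta$. The reward path has between $H/2$ and $H$ nodes, so $H/3\le D_0\le2H$. Part 1 follows from the definition of $\mu_1$.

During priming, bounded noise gives offsets at $g_j$ of absolute value at most $2\eta$. By Lemma 5, all actions are played.

Let $q$ be the probability that action 1 has the largest noise at $g_j$. Always $q\le1/2$. If $N(g_j,1)\ge2t_j/A$, at least half of the actions have no larger count, and Lemma 4(1) gives $q\le2/A$.

The standard deviation of $w(g_j,1)$ is at least $\sigma_j/\sqrt\Gamma$. So action 1 is played with probability at most

$$q+4\eta\sqrt\Gamma/\sigma_j+K^{-3}\le q+1/(4A).$$

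Since $t_j/A\ge C_1L$, Chernoff bounds show that w.h.p. its count is at most $3t_j/4$ and at most $2t_j/A+3t_j/A=5C_1\mu_j$. Some other action then has count at least $t_j/(4A)\ge\mu_j$. ∎

The next lemma shows that each gate supplies the advantage needed to hold the following one shut.

**Lemma 7 (Stages).** For every $j\in[J]$, the following hold.

1. After loading, $N(g_j,1)\le5C_1\mu_j$, and all pairs $(g_j,b)$ with $b\ge2$ are warm.
2. After draining, bounded noise implies $|\tilde Q(g_j,b)|\le\zeta\sigma_j$ for all $b\ge2$. Every user who enters at $g_j$ after draining, including the protected user, plays action 1 with conditional probability at least $0.4$.
3. If $j<J$, then in every episode after stage $j$, bounded noise implies $|D_j|\le\Gamma\sigma_{j+1}$, and w.h.p. $D_j\ge20\lambda\sigma_{j+1}$.

At the end of stage $J$, we have $C_4(H+L)\le N(g_J,1)\le Cm$. The number $n$ of moves from $o$ to $g_J$ satisfies $cn^*/A\le n\le n^*$.

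The bound on $\tilde Q(g_J,b)$ in part 2 refers to the data without the protected user.

*Proof.* We use induction on $j$. Lemma 6 supplies part 3 for $j=0$. Write $g=g_j$ and $e=e_{j-1}$. Let $M_a$ count the moves from $(e,a)$ to $g_{j-1}$, so that $\sum_aM_a=M$. Put $\phi_a=M_a/N(e,a)$. Then

$$\tilde Q(e,a)=v+\phi_aD_{j-1}+w(e,a),\tag{4}$$

where $v$ is a sink value that does not depend on $a$.

*Loading.* Until loading ends, $e$ has at most $3M+t_j+n^*\le5M$ visits. Thus $\max_a\phi_a\ge1/5$, and (4) gives $\tilde V(e)\ge4\lambda\sigma_j-2\eta$ w.h.p. in each episode. The action $b$ from Lemma 6(3) therefore has

$$\tilde Q(g,b)\ge3\lambda\sigma_j-2\eta.\tag{5}$$

If $N(g,1)\ge\mu_j$, then $\tilde Q(g,1)\le\lambda\sigma_j+\eta$, so action 1 is not played. Its count therefore stays at most $\min\{t_j,5C_1\mu_j\}$.

The first $t_j+M$ visits to $g$ occur in fixed episodes, and at least $M$ of them use actions $b\ge2$. These actions are twins, so Lemma 5 makes all of them warm.

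Now let $j=J$ and consider the $n^*$ users who enter at $o$. By Lemma 6(2) and $n^*\le M$, the standard deviations at $o$ stay within a factor $1+1/L$ of each other. By (5), $D_J>0$ w.h.p., and then action 1 has a largest offset at $o$. By Lemma 4(2), it is played with probability at least $c/A$. A Chernoff bound gives $n\ge cn^*/A$ w.h.p.

*Draining.* In each episode, w.h.p. $\theta D_{j-1}>2\eta$ and the noise is bounded. By (4), the action $a$ played at $e$ then has $\phi_a>\max_b\phi_b-\theta$.

While $\max_b\phi_b>2\theta$, the played action thus satisfies $N(e,a)<M_a/\theta$. This can happen at most $\sum_aM_a/\theta=M/\theta$ times. The ratios never increase, so $\max_b\phi_b\le2\theta$ from the end of draining onward. Bounded noise now gives

$$|\tilde Q(g,b)|\le3\eta+2\theta\Gamma\sigma_j\le\zeta\sigma_j\qquad(b\ge2).$$

*Opening.* Let $\kappa_i=\hat P(f_{j,i}|g,1)$, with no such terms if $j=J$. Under bounded noise, $\tilde Q(g,1)\ge G-\eta$, where

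$$G=w(g,1)+\sum_i\kappa_i\,w(f_{j,i},1).$$

This is a centered Gaussian. Its standard deviation is at least $\sigma_j/\sqrt\Gamma$, because $N(g,1)+1\le\Gamma\mu_j/2$ throughout. Action 1 is played whenever the noise is bounded and $G>2\zeta\sigma_j$. This has probability at least $1/2-\zeta\sqrt\Gamma-K^{-3}\ge0.4$, which proves part 2.

By a Chernoff bound, w.h.p. at least a quarter of the opening users at $g$ play action 1. For $j=J$, this gives the stated range of $N(g_J,1)$.

*The new advantage.* Let $j<J$ and $d=d_j$. After opening, $dW/4\le N(g,1)\le6C_1dW$. Hence

$$\kappa_i\le4/W,\qquad\sum_i\kappa_i\ge1/(24C_1).$$

Node $f_{j,i}$ has $\nu_i\in[d,2d]$ visits. Neither $g$ nor its fan is visited again. In a later episode $k$, put

$$\tau_i=\sqrt{\frac{\beta_k}{\nu_i/A+1}},\qquad\tau_*=\sqrt{\frac{\beta_k}{2d/A+1}}.$$

Then $\frac12\sqrt{\beta/d}\le\tau_*\le\tau_i\le\sqrt2\,\tau_*$.

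Choose two distinct actions at $f_{j,i}$, a least visited one and a most visited one. Let $Z_i,Z_i'$ be their standardized noises. The first action has standard deviation at least $\tau_i$, and the second at most $\tau_i$. Define $\psi_i=Z_i$ if $Z_i\ge0$, and $\psi_i=\min\{Z_i',0\}$ otherwise. Under bounded noise,

$$\tilde V(f_{j,i})\ge\tau_i\psi_i-\eta.$$

The $\psi_i$ are i.i.d. and sub-Gaussian, with mean $1/(2\sqrt{2\pi})$. Also $\sum_i(\kappa_i\tau_i)^2\le8\tau_*^2/W$. Therefore $\sum_i\kappa_i\tau_i\psi_i\ge c'\tau_*$ except with probability $e^{-c'W}$, where $c'>0$ depends only on $C_1$.

Bounded noise also gives $|w(g,1)|\le2\lambda\sqrt{\beta/(dW)}$, and we have $\eta\le\theta\sqrt{\beta/d}$. Taking $C_2$ and then $C_3$ large, we obtain w.h.p.

$$D_j\ge\tfrac{c'}4\sqrt{\beta/d}\ge20\lambda\sigma_{j+1}.$$

For the upper bound, apply Lemma 5 to the first $d$ visits of each fan node. It gives $N(f_{j,i},a)+1\ge d/(CA^2L)$ for all $a$. Together with part 2, bounded noise then implies $|D_j|\le CAL\sqrt{\beta/d}\le\Gamma\sigma_{j+1}$. ∎

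From now on write $g=g_J$. Call the history after step 3 *ready* if it satisfies all the bounds on visit and transition counts obtained in the proofs of Lemmas 6 and 7. The history is ready with probability at least $0.9$. Since the users are deterministic, readiness is a function of their actions.

We say that $u^r$ *hits* if it plays action 1 at $g$, and *misses* otherwise. Fix a ready history and the actions of the observers before some episode $k$. Let $q^{r,\rm hit}$, $q^{r,\rm miss}$ and $q^\varnothing$ be the conditional probabilities that observer $k$ plays action 1 at $o$, in the respective cases and given the protected user's actions. By symmetry of the actions on the private path, $q^{r,\rm hit}$ does not depend on the protected user's other actions.

**Lemma 8 (Leakage of one episode).** Uniformly over all these conditionings,

$$q^{1,\rm hit}\ge\max\{q^{0,\rm hit},q^{0,\rm miss}\}+\frac{cH}{\sqrt{\beta m}},\qquad q^{0,\rm hit}\ge q^\varnothing+c\sqrt{\frac Hm}.$$

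*Proof.* Let $v_3,v_4$ be the sink values in layers 3 and 4. Put $\sigma=\sqrt{\beta/m}$ and

$$Y=\tilde Q(g,1),\qquad B=\max_{b\ge2}\tilde Q(g,b),\qquad T=\frac{N(o,1)}n\Big(\max_{b\ge2}w(o,b)-w(o,1)\Big).$$

The observer plays action 1 exactly when $\max\{Y,B\}>v_3+T$.

*The threshold.* The variable $T$ is independent of $(Y,B,v_3,v_4)$, and $\mathbb P(T>0)\ge1/2$. All counts at $o$ lie in $[K/(16A),K]$. By the bounds on $n$, the density of $T$ is at most $n/\sqrt{\beta N(o,1)}\le\Gamma^3/\sigma$. Under bounded noise,

$$|T|\le C\lambda A^{3/2}\sqrt{K\beta}/n^*\le\sigma/\Gamma.$$

After a hit, or with $u^\varnothing$, bounded noise also gives $|B|,|v_3|,|v_4|\le\zeta\sigma_J\le\sigma\Gamma^{-4}$. So the event

$$\mathcal G=\big\{|B|,|v_3|,|v_4|\le\sigma\Gamma^{-4},\ \ 2\sigma\Gamma^{-4}<T\le\sigma/\Gamma\big\}$$

has probability at least $1/2-2/\Gamma-K^{-3}\ge0.4$. On $\mathcal G$, the observer plays action 1 exactly when $Y>v_3+T$.

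*The private path.* This path has $\ell=H-3$ nodes. Each has one action of count 1 and $A-1$ actions of count 0. Unrolling the recursion, the value of its first node is

$$F_r=\max_{0\le i\le\ell}(ir+X_i+\xi_i).$$

Here $(X_i)$ is a random walk from $0$ with $\mathcal N(0,\beta_k/2)$ steps. The variables $\xi_0,\dots,\xi_{\ell-1}$ are independent maxima of $A-1$ variables $\mathcal N(0,\beta_k)$, and $\xi_\ell=0$. Thus $X_\ell\le F_0\le F_1$. We need three further facts.

(a) With probability at least $1/2$, we have $F_1\ge F_0+(\ell-1)/2$. Indeed, reversing time and subtracting $X_{\ell-1}$ preserves the law of $(X_i+\xi_i)_{i<\ell}$. Its maximizing index is therefore at least $(\ell-1)/2$ with probability at least $1/2$. Allowing $i=\ell$ can only increase that index.

(b) With probability at least $0.07$, we have $F_0\ge X_\ell+\sqrt{\ell\beta_k/2}$. It suffices that $\xi_0\ge0$ and $X_\ell\le-\sqrt{\ell\beta_k/2}$.

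(c) With probability at least $0.99$, we have $|F_0|+|X_\ell|\le C\sqrt{\beta(H+L)}$. This follows from Markov's inequality, Doob's bound $\mathbb E\max_i|X_i|\le2\sqrt{\ell\beta}$, and $\mathbb E\max_i|\xi_i|\le\sqrt{2\beta L}$.

*A hit.* Let $N$ be the count of $(g,1)$ after a hit, and let $\tau=\sqrt{\beta_k/(N+1)}$. Then

$$C_4(H+L)\le N\le Cm,\qquad\tfrac12\sqrt{\beta N}\le N\tau\le\sqrt{\beta N},\qquad\tau\ge3\sigma/\Gamma.$$

For any function $F$ of the noise on the private path, define

$$Y[F]=w(g,1)+\tfrac{N-1}Nv_4+\tfrac FN,\qquad q[F]=\mathbb P\big(\max\{Y[F],B\}>v_3+T\big).$$

Then $q^{r,\rm hit}=q[F_r]$. For $F\ge F'$, monotonicity and integration over $w(g,1)$ give

$$q[F]-q[F']\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\Phi\big(\tfrac F{N\tau}-y\big)-\Phi\big(\tfrac{F'}{N\tau}-y\big)\Big)\Big],\qquad y=\frac{v_3+T-\frac{N-1}Nv_4}\tau.$$

Both $\mathcal G$ and $y$ are independent of $(F,F')$, and $|y|\le1$ on $\mathcal G$. On the event in (c), $F_0/(N\tau)$ and $X_\ell/(N\tau)$ lie in a fixed bounded interval. Combining (c) with (a), and then with (b), yields

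$$q[F_1]-q[F_0]\ge\frac{c_1H}{\sqrt{\beta N}},\qquad q[F_0]-q[X_\ell]\ge c_1\sqrt{\frac HN},\tag{6}$$

where $c_1>0$ does not depend on $C_4$.

*Comparison with $u^\varnothing$.* Condition on $(B,v_3,v_4,T)$, which has the same law in both cases. With $u^\varnothing$, the value $Y$ is $\mathcal N(v_4,\beta_k/N)$. The variable $Y[X_\ell]$ is Gaussian too. Its mean differs by $|v_4|/N$, which is at most $\tau/N$ w.h.p. Its variance differs by the factor

$$\frac N{N+1}+\frac\ell{2N}=1+O(H/N).$$

The total variation distance is then $O(H/N)$ by Pinsker's inequality. So $|q[X_\ell]-q^\varnothing|\le CH/N$, with $C$ independent of $C_4$. For large $C_4$, (6) gives

$$q^{0,\rm hit}\ge q^\varnothing+\tfrac{c_1}2\sqrt{H/N}.\tag{7}$$

*A miss.* Couple this case with $u^\varnothing$ by using the same standardized noises. Among $Y,B,v_3,T$, only $B$ changes, through one extra visit to a warm pair.

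Under bounded noise, all values have magnitude at most $H(1+\lambda\sqrt\beta)$. So $B$ changes by at most $\Gamma\sqrt\beta/M$. The density bound for $T$ and (3) give

$$q^{0,\rm miss}\le q^\varnothing+\Gamma^4\sqrt m/M+K^{-3}\le q^\varnothing+\frac1{\Gamma\sqrt m}.$$

By (7), $q^{0,\rm miss}\le q^{0,\rm hit}$. The lemma now follows from (6), (7) and $N\le Cm$. ∎

We next turn these gaps into a test that uses only the other users' actions.

**Lemma 9.** Assume (1). For every admissible $J$ and every $\delta\le1/4$,

$$\varepsilon_{\rm rew}(\delta)\ge\frac{cH^2K}{\beta m}-3,\qquad\varepsilon_{\rm traj}(\delta)\ge\frac{cHK}m-3.$$

*Proof.* Let $U$ contain $u^1$ and let $U'$ contain $u^0$. These sequences differ only in one user's rewards. Let $\gamma=cH/\sqrt{\beta m}$ be the first gap in Lemma 8, and let $K'\ge K/5$ be the number of observers.

For observer $k$, let $I_k$ indicate action 1 at $o$, and let $q_k=q^{1,\rm hit}$. This number is a function of the earlier actions of the unprotected users. Hence the event

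$$E=\Big\{\text{the history is ready, and }\sum_k(I_k-q_k)\ge-\gamma K'/2\Big\}$$

is determined by the actions of the unprotected users. Put $x=\gamma^2K'/2$.

Under $U$, given a ready history and a hit, the summands are martingale differences. The Azuma–Hoeffding inequality gives $\mathbb P_U(E)\ge0.9\cdot0.4\,(1-e^{-x})$.

Under $U'$, given a ready history and any actions of the protected user, each summand has conditional mean at most $-\gamma$. Hence $\mathbb P_{U'}(E)\le e^{-x}$.

If $x\ge3$, JDP requires $0.34\le e^{\varepsilon-x}+1/4$, so $\varepsilon\ge x-3$. If $x<3$, this bound is trivial.

For the second claim, repeat the argument with $u^0$ and $u^\varnothing$, taking $q_k=q^{0,\rm hit}$ and $\gamma=c\sqrt{H/m}$. ∎

It remains to choose the number of stages.

**Theorem 10.** Assume (1) and let $\delta\le1/4$.

1. If $\min\{S,H\}\ge CL$, then
$$\varepsilon_{\rm rew}(\delta)\ge cHK/\beta\qquad\text{and}\qquad\varepsilon_{\rm traj}(\delta)\ge cK.$$
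If also $\beta_k\equiv\beta$ and $\log(1/\delta)\le HK/\beta$, then $\varepsilon_{\rm rew}(\delta)=\Theta(HK/\beta)$.
2. Without the condition on $\min\{S,H\}$,
$$\varepsilon_{\rm rew}(\delta)\ge\frac{cH^3K}{\beta^2L}-3\qquad\text{and}\qquad\varepsilon_{\rm traj}(\delta)\ge\frac{cH^2K}{\beta L}-3.$$

*Proof.* In part 1, $J=\lceil\log_2K\rceil+1$ is admissible. Since $\mu_1\le K$, (2) gives $\mu_J\le H$, so $m\le2H$. Apply Lemma 9. The additive constant is absorbed because $K/\beta\ge\Gamma^{23}$. Lemma 3(1) gives the matching upper bound.

In part 2, take $J=1$, for which $m\le C\beta L/H$. ∎

We now specialize to the algorithm analyzed in [6]. The two corollaries are proved in Appendix A.

**Corollary 11 (Standard tuning).** Let $S\ge4$, $A\ge2$, $H\ge12$, $K\ge(SAHL)^{C_0+3}$ and $\exp(-K/(SH^2L))\le\delta\le1/4$. RLSVI with the standard tuning satisfies

$$\frac{cK}{SH^2L^4}\le\varepsilon_{\rm rew}(\delta)\le\frac{8K}{SH^2L},\qquad\varepsilon_{\rm traj}(\delta)\ge\frac{cK}{L^3}.$$

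If $\min\{S,H\}\ge CL$, then $\varepsilon_{\rm rew}(\delta)=\Theta\big(K/(SH^2L)\big)$ and $\varepsilon_{\rm traj}(\delta)\ge cK$.

**Corollary 12 (Retuning).** Let $A\ge2$, $\min\{S,H\}\ge CL$, $\beta\ge H^2L$, and $\beta/2\le\beta_k\le\beta$ for $k>K/2$. Let $\mathcal R$ be the largest expected regret of RLSVI over MDPs of this size. If $\mathcal R\le K/(SAHL)^{C_0}$, then for all $\delta\le1/4$,

$$\varepsilon_{\rm rew}(\delta)\ge cHK^2/\mathcal R^2.$$

## 4 Discussion

The guarantee of [6] can be improved by a factor of order $SA\cdot L/\log(2HSA)$. When $S,H\gtrsim L$, no analysis can improve it further. In that regime, reaching constant $\varepsilon$ by increasing the noise costs regret at least $K/\mathrm{poly}(S,A,H,L)$, whereas private counters allow regret $\tilde O(\sqrt K)$ [10, 13].

For states, Lemma 3(2) gives a finite guarantee without clipping, but Theorem 10 shows that it must be linear in $K$. The two users in that lower bound report only zero rewards. More noise does not hide the difference between them, because the bias of the private path grows with the noise.

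Our bounds are worst-case over users, as JDP requires, and make no claim about typical samples from a fixed MDP. The exponent $C_0$ is large, and we have not optimized it. We do not know whether the factor $L^3$ can be removed when $S$ or $H$ is below $L$. The iteration also relies on unclipped values, so the optimal privacy loss of clipped RLSVI remains open.

## A Technical appendix

*Proof of Lemma 3.* Reveal the tables episode by episode, from the last layer to the first. The other users' actions are functions of these tables. Given the earlier tables, those users' trajectories agree under $U$ and $U'$.

For part 1, we use three facts from [2]:

- The order-$\alpha$ Rényi divergence between Gaussians of variance $\tau^2$ whose means differ by $\Delta$ is $\alpha\Delta^2/(2\tau^2)$.
- Uniform bounds on conditional divergences add under adaptive composition.
- A divergence bound $\epsilon$ implies $\big(\epsilon+\log(1/\delta)/(\alpha-1),\,\delta\big)$-privacy.

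In each layer, at most one entry has a different conditional mean. Its count is some $N\ge1$, and its mean moves by at most $1/N$. It contributes at most $\alpha(N+1)/(2\beta_kN^2)\le\alpha/\beta_k$. The total is $\alpha\rho$, and optimizing over $\alpha>1$ gives the bound.

For the standard tuning, $\sqrt k/\log(2HSAk)$ is increasing in $k$ once $2HSA\ge e^2$, as holds for all sizes considered here. So $\sum_k1/\log(2HSAk)\le2K/L$, and $\rho\le4K/(SH^2L)$.

For part 2, put $\lambda_\delta=\sqrt{2\log(2HSAK/\delta)}$. With probability at least $1-\delta$ under $U$, all standardized noises have magnitude at most $\lambda_\delta$. Consider tables on this event. Every term $r+\tilde V$ in episode $k$ has magnitude at most $b=2H\lambda_\delta\sqrt{\beta_k}$.

At most $2H$ entries per episode have different conditional laws under $U$ and $U'$. For such an entry, the counts $N,N'$ differ by at most one, and the means differ by at most $2b/\max\{N,N'\}$. Its log-likelihood ratio is therefore at most

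$$\tfrac12\log2+\tfrac12\big(\sqrt2\lambda_\delta+6H\lambda_\delta\big)^2.$$

Summing over these entries and over episodes proves the claim. ∎

*Proof of Lemma 4.* For part 1, first let $y\ge0$, and let $Z,Z'$ be independent standard Gaussians. The event $\tau_aZ>\max\{\tau_bZ',y\}$ implies $\tau_bZ>\max\{\tau_aZ',y\}$, which gives the claim.

Now let $y<0$. Since $\mathbb P(w_a>w_b)=1/2$, it suffices to show that $\mathbb P(w_b<w_a\le y)\ge\mathbb P(w_a<w_b\le y)$. This holds because, for $x'<x<0$, the joint density of $(w_a,w_b)$ is at least as large at $(x,x')$ as at $(x',x)$.

For part 2, choose $t$ with $1-\Phi(t)=1/(2A)$, so that $0<t\le\sqrt{2L}$. With probability at least $1/2$, every $b\ne a$ has $w_b\le t\tau_b\le(t+2/\sqrt L)\tau_a$.

Put $s=5/\sqrt L$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$, so

$$1-\Phi(t+s)\ge(1-\Phi(t))\,e^{-s(t+s+1)}\ge c/A.$$

Independence completes the proof. ∎

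*Proof of Lemma 5.* The episodes are fixed, so conditioning on a visit does not bias the noise.

An unplayed action has offset zero and the largest variance. Also $2H\le3\sqrt{\beta_k/L}$. By Lemma 4(2), each of the first $t_0$ visits plays it with probability at least $c/A$. A union bound over actions gives part 1.

From then on, twins $a,b$ have equal offsets. Apply Lemma 4(1) conditionally on all other noises. It shows that $N(x,a)-N(x,b)$ has nonpositive drift whenever it is positive.

By Azuma's inequality and a union bound, w.h.p. the martingale part of this difference changes by at most $C\sqrt{tL}$ on every interval within the first $t$ visits, for all $t$ and all twins. Start from the last time after $t_0$ at which the difference was nonpositive, or from $t_0$ if there is none. This gives part 2.

If all actions are twins, each count is within $t_0+C\sqrt{tL}$ of $t/A$. It is therefore at least $t/(2A)$ when $t\ge CA^2L$. For smaller $t$, we have $N(x,a)+1\ge1\ge t/(CA^2L)$. ∎

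*Proof of Corollary 11.* Assumption (1) holds with $\beta=SH^3L/2$, and then $\mu_1\le CSHL^2$.

If $W<C_3L$, take $J=1$. Otherwise take $J=2$, for which $\mu_2\le CL(\mu_1/W+1)$. In both cases $m\le CHL^3$, and Lemma 9 gives the first two lower bounds. Lemma 3(1) gives the upper bound, and Theorem 10(1) gives the last assertion. ∎

*Proof of Corollary 12.* Consider the MDP that stays in state $0$. Its only nonzero reward is $\Delta=\min\{1,\sqrt{\beta/K}\}$, paid for action 1 in layer $H$.

For $k>K/2$, the difference of the noises of actions 2 and 1 in that layer has variance at least $\beta/K\ge\Delta^2$. So action 1 is not played with probability at least $1-\Phi(1)$. Therefore $\mathcal R\ge0.07\min\{K,\sqrt{\beta K}\}$.

The assumed bound on $\mathcal R$ now gives $\beta\le205\,\mathcal R^2/K\le K/(SAHL)^{C_0}$. Thus (1) holds, and Theorem 10(1) gives $\varepsilon_{\rm rew}(\delta)\ge cHK^2/\mathcal R^2$. ∎
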